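\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\diag}{\mathrm{Diag}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathbf{1}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\title{Lower bounds for polynomial cleaning of large inverse Wishart covariance matrices under non-Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lamrani, Collins and Bouchaud approximate the error of holdout cross-validation under rotationally invariant noise by means of a linear and then a quadratic shrinkage. We determine how much can be gained by raising the degree. We work in their model, with the Frobenius error, an inverse Wishart population of spectral variance $p$, and about $n/q$ observations in dimension $n$. When the squared noise norm has $2d$ moments, the smallest limiting error among all polynomials of degree at most $2d+1$ in each observation is exactly $pq/(q+p(1-\lambda_d))$, where $\lambda_d$ is the Christoffel function of the squared norm at zero. The lower bound holds up to $O(1/n)$ uniformly in $d$. For a squared norm with all moments and no atom at zero, polynomials therefore approach the Bayes error if and only if its moment problem is determinate. We then study the excess error of the best degree $d$ eigenvalue shrinkage over the limiting oracle. For a Gaussian norm it is $e^{-\Theta(\sqrt d)}$ if $q<1$ and $\Theta(d^{-1/2})$ if $q>1$. For a Laplace norm the two rates are $d^{-\Theta(1)}$ and $\Theta(1/\log d)$. For a lognormal norm, or a Student norm with more than four degrees of freedom, it does not tend to zero. For these four norms and $q<1$, rational shrinkage achieves $O(e^{-c\sqrt d})$. Finally, we construct a noise with all moments for which the holdout is nearly Bayes optimal, while no polynomial in the data does appreciably better than the identity matrix.
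\end{abstract}

\section{Introduction}

Portfolio selection, array processing and many other tasks require a covariance matrix whose dimension $n$ is comparable to the number $t$ of observations. The sample eigenvalues must then be corrected. Linear shrinkage \cite{LW} applies an affine map to them. The best correction is called the oracle. Its high-dimensional limit was found by Ledoit and P\'ech\'e \cite{LP} for noise with independent entries, and by Bun, Allez, Bouchaud and Potters \cite{BABP} for rotationally invariant noise. Holdout cross-validation imitates the oracle with a single train-test split \cite{Lam}, and its error for Gaussian data was computed in \cite{LBP}.

Lamrani, Collins and Bouchaud \cite{LCB} extended this computation to noise vectors with a uniform direction and a random norm. Their formula contains the second moment of the oracle eigenvalues. For an inverse Wishart population they evaluate it by replacing the oracle with the best linear or quadratic shrinkage. In their simulations with Gaussian, Student and Laplace norms, the linear approximation overestimates the error and the quadratic one removes much of the discrepancy. They note that missing moments can rule out polynomials, and they suggest rational functions. This leaves open whether higher degrees remove the rest of the discrepancy when the moments do exist, and at what speed.

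Earlier work points to a positive answer. Semerjian \cite{Sem} showed, for additive rotationally invariant denoising, that the best polynomial estimators converge to the oracle as the degree grows, following the low-degree approach to estimation \cite{SW}. Bodnar, Derumigny and Parolya \cite{BDP} obtain convergence of polynomial covariance shrinkage to the oracle for noise with independent entries. In both settings the limiting spectrum is compact. For the three norms above it is unbounded, and the question becomes one of weighted approximation \cite{Lub}. The Laplace weight is the classical borderline case of that theory, with logarithmic rates \cite{FGR,BK}, and Koehler and Wu \cite{KW} give upper bounds under Carleman's condition. Worst-case rates over smoothness classes, however, give no lower bound for one implicitly defined function such as the oracle. To our knowledge, no such lower bound has been proved in this model.

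We prove two kinds of results, both for the inverse Wishart model of \cite{LCB}. Theorem~\ref{th:all} gives the exact limiting error of the best polynomial in the data, at each degree for which the moments exist. Such an estimator behaves as if a fraction $\lambda_d$ of the observations had been erased, where $\lambda_d$ is a Christoffel number of the squared norm. Theorems~\ref{th:stall} and~\ref{th:rate} concern polynomials in the sample covariance. They show that these can fail to reach the oracle although all moments are finite. For norms with density proportional to $e^{-b|s|^\beta}$ and $q=\lim n/t\neq1$, they give upper and lower bounds that match up to constants, the constants being in the exponent when $q<1$. The main lower bound comes from analytic continuation: a very accurate polynomial would force three distinct points of a hyperbola to be nearly collinear.

Section~\ref{sec:def} introduces the model and the tools. Section~\ref{sec:main} contains the main theorems and a bound for rational shrinkage. Section~\ref{sec:app} treats particular norms. Three analytic lemmas are proved in the Appendix.

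\section{Definitions}\label{sec:def}

\subsection{Noise model and polynomial estimators}

\begin{definition}\label{def:model}
Fix $p,q>0$ and put $t=\lfloor n/q\rfloor$, $N=\lfloor n(1+p)/p\rfloor$ and $\kappa=N/(1+p)$. The population covariance is the inverse Wishart matrix $\Sig=\kappa(\bm G\bm G^\top)^{-1}$, where $\bm G$ is an $n\times N$ standard Gaussian matrix. Let $\nu$ be a law on $[0,\infty)$ with moments $M_k$, such that $M_1=1$ and $\gamma:=M_2<\infty$. The observations and the sample covariance are
\[
\bm y_j=\sqrt{nw_j}\,\sqrt{\Sig}\,\bm u_j,\qquad \bm E=\frac1t\sum_{j=1}^t\bm y_j\bm y_j^\top ,
\]
where $w_j\sim\nu$, the $\bm u_j$ are uniform on the unit sphere, and these variables and $\Sig$ are independent. An estimator $\bm\Xi$ is a symmetric matrix depending measurably on the observations. Its \emph{error} is $\E\,\tau((\bm\Xi-\Sig)^2)$, where $\tau=\frac1n\Tr$. The smallest error of any estimator is the \emph{Bayes error}.
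\end{definition}

We use the following standard facts \cite{PB,CD}. One has $\E\tau(\Sig)=1+O(1/n)$, and each moment of $\|\Sig^{\pm1}\|_\op$ is bounded for large $n$. Almost surely, the extreme eigenvalues of $\Sig$ tend to constants $0<\sigma_-<\sigma_+$, and its spectral distribution tends to a law $\mu_\Sigma$ of mean $1$ and variance $p$. This law satisfies
\begin{equation}\label{eq:IW}
\zeta\phi(\zeta)\,(1-p\phi(\zeta))=1+\phi(\zeta),\qquad \phi(\zeta)=\int\frac{\sigma\,d\mu_\Sigma(\sigma)}{\zeta-\sigma}.
\end{equation}
Unless stated otherwise, $c$ and $C$ are positive constants that may depend on $p,q,\nu$, but not on $n$ or on the degree $d\geq1$.

\begin{definition}
An estimator is \emph{polynomial of order $d$} if its entries are polynomials in the coordinates of the data, of degree at most $2d+1$ in each vector $\bm y_j$. The total degree is otherwise free, and the coefficients may depend on $n,p,q,\nu$. A \emph{shrinkage of degree $d$} is the special case $P(\bm E)$ with $\deg P\le d$.
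\end{definition}

\begin{definition}
For $\beta>0$, let $\nu_\beta$ be the law of mean one with density
\[
f(w)=c_\beta\,w^{-1/2}\exp(-b_\beta w^{\beta/2}).
\]
It is the law of $s^2$ when $s$ has density proportional to $e^{-b_\beta|s|^\beta}$. The Gaussian and Laplace norms of \cite{LCB} correspond to $\nu_2$ and $\nu_1$.
\end{definition}

\subsection{Oracle and holdout estimators}

The Cauchy transform of a measure $\pi$ is $\int(z-x)^{-1}d\pi(x)$. The limiting spectrum of $\bm E$ is known; see \cite{Zhang}, \cite[Proposition 1.1]{CH} and, for spherical noise, \cite{EK}. In this subsection it is enough that $n/t\to q$.

\begin{theorem}[\cite{Zhang,EK}]\label{th:known}
The spectral distribution of $\bm E$ converges almost surely to a law $\mu$. For $z\in\mathbb C^+$, its Cauchy transform $g=g(z)$ is given by
\[
g=\int\frac{d\mu_\Sigma(\sigma)}{z-a\sigma},\qquad
h=\int\frac{\sigma\,d\mu_\Sigma(\sigma)}{z-a\sigma},\qquad
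a=\int\frac{w\,d\nu(w)}{1-qwh},
\]
where $(h,a)$ is the unique solution with $-h,\ z/a\in\mathbb C^+$. This solution is analytic in $z$.
\end{theorem}

For the inverse Wishart law this system has an explicit parametrization. Put
\[
m(z)=\frac1{qh(z)},\qquad T(m)=\int\frac{w\,d\nu(w)}{m-w},\qquad Z(m)=qm\,\frac{q+T(m)}{q-pT(m)} .
\]
Let $e_i$ and $\bm v_i$ be the eigenvalues and eigenvectors of $\bm E$.

\begin{lemma}\label{lem:param}
For $z\in\mathbb C^+$ and $m=m(z)$,
\begin{gather}
T(m)=q(zg-1),\qquad g=h\,(1-pT(m)/q),\qquad z=Z(m),\label{eq:param}\\
(1+pzh)(1+p-pzg)=1+p.\label{eq:hyp}
\end{gather}
There is a finite positive measure $\rho$ on $(0,\infty)$ such that
\begin{equation}\label{eq:rho}
Z(m)=qm+1+p+\int\frac{d\rho(x)}{m-x}\quad(m\notin[0,\infty)),\qquad \int\frac{d\rho(x)}{|m(z)-x|^2}\le q,
\end{equation}
and $m(z)=z/q+O(1)$ uniformly on $\mathbb C^+$. Finally, $\frac1n\sum_i(\bm v_i^\top\Sig\bm v_i)\delta_{e_i}$ converges almost surely to a measure $\psi\,d\mu$ with $\sigma_-\le\psi\le\sigma_+$, whose Cauchy transform is $h$.
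\end{lemma}

\begin{proof}
Theorem~\ref{th:known} gives $zg-1=ah=\phi(z/a)$ and $ah=T(m)/q$. Eq.~\eqref{eq:IW} at $\zeta=z/a$ then reads $h(1+p-pzg)=g$. Eqs.~\eqref{eq:param} and \eqref{eq:hyp} follow.

On $L^2(w\,d\nu)$, add to the multiplication by $w$ the projection on the constant $1$, multiplied by $p/q$. The spectral measure $\rho_0$ of this nonnegative operator in the vector $1$ has mean $\gamma+p/q$ and Cauchy transform $T/(1-pT/q)$. Since $Z=qm+(1+p)mT/(1-pT/q)$, the representation holds with $d\rho=(1+p)x\,d\rho_0$. Its imaginary part gives the inequality in \eqref{eq:rho}. By Cauchy--Schwarz, $|z-qm-1-p|^2\le q\rho(\mathbb R)$.

Let $h_n=\tau(\Sig(z-\bm E)^{-1})$ and $\bm E_j=\bm E-\bm y_j\bm y_j^\top/t$. The Sherman--Morrison formula gives
\[
\tau(\bm E(z-\bm E)^{-1})=\frac1n\sum_j\frac{w_j\alpha_j}{1-w_j\alpha_j},\qquad
\alpha_j=\frac nt\,\bm u_j^\top\sqrt{\Sig}(z-\bm E_j)^{-1}\sqrt{\Sig}\,\bm u_j .
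\]
Concentration on the sphere and the rank-one resolvent bound give $\max_j|\alpha_j-qh_n|\to0$ almost surely. Every limit point of the weighted measures is a probability measure between $\sigma_-\mu$ and $\sigma_+\mu$, and its transform $\tilde h$ thus satisfies $T(1/(q\tilde h))=T(m)$. At $z=iy$, both arguments are asymptotic to $iy/q$ as $y\to\infty$. The Cauchy transform of a probability measure is injective in a truncated cone around $i\infty$, so $\tilde h=h$.
\end{proof}

We call $\psi$ the \emph{limiting oracle}. It is the shrinkage function of \cite{BABP} for this model.

The $i$-th largest eigenvalue of $\bm E$ is at most $K_n$ times the $i$-th largest $w_j$, where $K_n=\frac nt\|\Sig\|_\op\|(\bm u_1|\cdots|\bm u_t)\|_\op^2$. The variable $K_n$ is independent of the $w_j$, converges to a constant $K$, and has each moment bounded for large $n$. By uniform integrability, whenever $M_k<\infty$,
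\begin{equation}\label{eq:mom}
\E\tau(\bm E^k)\to\int x^kd\mu\le \frac{K^kM_k}{q},\qquad \E\tau(\Sig\bm E^k)\to\int x^k\psi\,d\mu\qquad(k\geq1).
\end{equation}
In particular $\int x\,d\mu=\int\psi\,d\mu=1$ and $\int x\psi\,d\mu=1+p$, so $\psi$ is not constant. If $P$ is bounded and continuous, or is a polynomial of degree at most $d$ and $M_{2d}<\infty$, then
\begin{equation}\label{eq:excess}
\E\tau((P(\bm E)-\Sig)^2)\to\mathcal R^O+\int(\psi-P)^2d\mu,\qquad \mathcal R^O=1+p-\int\psi^2d\mu .
\end{equation}

\begin{definition}
The \emph{gap to the oracle} at degree $d$ is $\Delta_d=\min_{\deg P\le d}\int(\psi-P)^2d\mu$.
\end{definition}

The holdout estimator is $\bm V_{\rm in}\diag(\bm V_{\rm in}^\top\bm E_{\rm out}\bm V_{\rm in})\bm V_{\rm in}^\top$. Here $\bm E_{\rm out}$ is the sample covariance of $t_{\rm out}$ observations, and $\bm V_{\rm in}$ diagonalizes the sample covariance $\bm E_{\rm in}$ of the others. By \cite[Section 3.1]{LCB}, its error is
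\begin{equation}\label{eq:holdout}
\Big[\frac1{t_{\rm out}}\Big(\frac{3\gamma n}{n+2}-1\Big)-1\Big]\mathcal O_n+\E\tau(\Sig^2),\qquad
\mathcal O_n=\E\tau(\diag(\bm V_{\rm in}^\top\Sig\bm V_{\rm in})^2).
\end{equation}

\begin{remark}\label{rem:holdout}
Let $t_{\rm out}\to\infty$ and $t_{\rm out}/t\to0$. For bounded continuous $P$ we have $(\bm v_i^\top\Sig\bm v_i)^2\ge2P(e_i)\bm v_i^\top\Sig\bm v_i-P(e_i)^2$. Hence $\liminf\mathcal O_n\ge\int\psi^2d\mu$, and the holdout error is at most $\mathcal R^O+o(1)$. The approximations of \cite{LCB} replace $\mathcal O_n$ by $\E\tau(P(\bm E_{\rm in})^2)$ for the best $P$ of degree $d=1$ or $2$. For any $d$ with $M_{2d}<\infty$, this replacement makes \eqref{eq:holdout} tend to $\mathcal R^O+\Delta_d$. So every lower bound on $\Delta_d$ is also a lower bound on the limiting bias of the degree $d$ approximation of the holdout error.
\end{remark}

\subsection{Christoffel numbers and the moment problem}

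\begin{definition}
If $M_{2d}<\infty$, the \emph{Christoffel number} of $\nu$ at zero is
\[
\lambda_d=\min\Big\{\int Q^2d\nu:\ \deg Q\le d,\ Q(0)=1\Big\}.
\]
\end{definition}

The next lemma is the classical Gauss--Radau quadrature.

\begin{lemma}\label{lem:radau}
If $M_{2d}<\infty$, there is a law $\nu^*$ on $[0,\infty)$ with the same moments as $\nu$ up to order $2d$ and with $\nu^*(\{0\})=\lambda_d$. There is a minimizer $Q_d$ with $\int Q_d\,d\nu=\lambda_d$ and $\int w^kQ_d\,d\nu=0$ for $1\le k\le d$.
\end{lemma}

\begin{proof}
If $\nu$ has at most $d$ support points $x_i>0$, take $\nu^*=\nu$. Otherwise let $\sum_{i\le d}a_i\delta_{x_i}$ be the Gauss quadrature of $w\,d\nu$. It is exact up to degree $2d-1$, and $a_i,x_i>0$. Give $\nu^*$ the mass $a_i/x_i$ at $x_i$, and choose its mass at $0$ so that the total is one. In both cases let $\lambda$ be the mass at $0$ and put $Q_d=\prod_i(1-w/x_i)$. Since the moments agree, $\int Q_d\,d\nu=\int Q_d^2\,d\nu=\lambda$, so $\lambda\ge0$, and $\int w^kQ_d\,d\nu=0$. Every competitor has $\int Q^2d\nu=\int Q^2d\nu^*\ge\lambda$.
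\end{proof}

A law $\pi$ on $[0,\infty)$ with all moments is \emph{determinate} if no other law on $[0,\infty)$ has the same moments. We need three classical facts \cite{Akh,Simon}, obtained by applying the Hamburger theory to the law of $\pm\sqrt x$.
\begin{itemize}
\item[(M1)] If $\pi$ is determinate, its Christoffel numbers at zero decrease to $\pi(\{0\})$, and polynomials are dense in $L^2(\pi)$.
\item[(M2)] If $\pi$ is indeterminate, then for each $\varepsilon>0$ there is $C_\varepsilon$ such that $|P(y^2)|\le C_\varepsilon e^{\varepsilon|y|}\|P\|_{L^2(\pi)}$ for all polynomials $P$ and all $y\in\mathbb C$ (M.~Riesz). In particular, its Christoffel numbers at zero are bounded below.
\item[(M3)] Carleman's condition $\sum_kM_k^{-1/(2k)}=\infty$ implies determinacy. The lognormal laws and the laws $\nu_\beta$ with $\beta<1$ are indeterminate.
\end{itemize}

\section{Frobenius error of polynomial estimators and gap to the oracle}\label{sec:main}

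We first allow arbitrary polynomials in the data and compare them with the Bayes error. We then compare functions of $\bm E$ with the limiting oracle.

\subsection{General polynomial estimators}

Write
\[
\mathcal R(\lambda)=\frac{pq}{q+p(1-\lambda)} .
\]
This is the limiting error of the optimal linear shrinkage with $(1-\lambda)t$ multivariate Gaussian observations.

\begin{theorem}\label{th:all}
There are $C$ and $n_0$, depending only on $p$ and $q$, with the following property. For all $n\ge n_0$, all $d\geq1$ and all $\nu$ with $M_{2d}<\infty$, every polynomial estimator of order $d$ satisfies
\begin{equation}\label{eq:lower}
\E\tau((\bm\Xi-\Sig)^2)\ge\mathcal R(\lambda_d)-C/n .
\end{equation}
For fixed $d$ and $\nu$, the limiting error $\mathcal R(\lambda_d)$ is attained by the following polynomial of total degree at most $2d$, where $r_j=\|\bm y_j\|^2/n$:
\begin{equation}\label{eq:Xid}
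\bm\Xi_d=\frac{q\Id+p\bm B}{q+p(1-\lambda_d)},\qquad \bm B=\frac1t\sum_{j=1}^t\frac{1-Q_d(r_j)}{r_j}\,\bm y_j\bm y_j^\top .
\end{equation}
\end{theorem}

\begin{remark}
We have $Q_1=1-w/\gamma$ and $1-\lambda_1=1/\gamma$. Thus $\bm\Xi_1=(q\gamma\Id+p\bm E)/(q\gamma+p)$ is the linear shrinkage of \cite{LCB}. It is asymptotically optimal among all polynomial estimators that are at most cubic in each observation.
\end{remark}

The proof replaces $\nu$ by $\nu^*$. Matching moments is a standard device for lower bounds \cite{WY}. Here $\nu^*$ is discrete, so the data impose exact constraints on $\Sig^{-1}$, and we must show that these are of little use. The next lemma does so by restricting to a subspace the integration by parts for conjugate priors of Diaconis and Ylvisaker \cite{DY}.

\begin{lemma}\label{lem:bayes}
There are $C$ and $n_0$, depending only on $p$ and $q$, such that for $n\geq n_0$ and every $\nu$ the Bayes error is at least $\mathcal R(\nu(\{0\}))-C/n$.
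\end{lemma}

\begin{proof}
Condition on the $w_j$ and let $J=\{j:w_j>0\}$. For $j\in J$ put $\bm x_j=\chi_j\sqrt{\Sig}\bm u_j$, where the $\chi_j$ are independent chi variables with $n$ degrees of freedom. Given $\Sig$, the vectors $X=(\bm x_j)_{j\in J}$ are independent $\mathcal N(0,\Sig)$. With $\bm\Omega=\Sig^{-1}$ we have
\[
\bm y_j=\sqrt{nw_j}\,\bm x_j/\chi_j,\qquad \chi_j^2=\Tr(\bm\Omega\bm x_j\bm x_j^\top).
\]
Let $L$ be the span of the $\bm x_j\bm x_j^\top$ in the space of symmetric matrices, and $\Pi$ the orthogonal projection on $L$. Every estimator is then a function of $X$ and $\Pi\bm\Omega$.

Given $X$, the matrix $\bm\Omega$ is Wishart, with density
\[
\pi(\bm\Omega)\propto(\det\bm\Omega)^{b/2}e^{-b\Tr(\hat{\Sig}\bm\Omega)/2},\qquad b=N-n-1+|J|,
\]
where $\hat{\Sig}=(\kappa\Id+\sum_j\bm x_j\bm x_j^\top)/b=\E[\Sig|X]$. The derivative of $\pi$ in a direction $\bm H$ is $\frac b2\Tr((\Sig-\hat{\Sig})\bm H)\,\pi$. The density vanishes at infinity and on the boundary of the positive cone, so this derivative integrates to zero on each line parallel to $\bm H$. If $\bm H\in L^\perp$, then $\Pi\bm\Omega$ is constant on these lines. Therefore
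\[
\E[\Tr(\Sig\bm H)\mid X,\Pi\bm\Omega]=\Tr(\hat{\Sig}\bm H)\qquad(\bm H\in L^\perp).
\]
It follows that $\E[\Tr((\bm\Xi-\Sig)^2)|X]$ is at least the sum of $\mathrm{Var}(\Tr(\Sig\bm H)|X)$ over an orthonormal basis of $L^\perp$. The inverse Wishart covariance formula \cite{Haff} gives
\[
\mathrm{Var}(\Tr(\Sig\bm H)|X)=\frac{2(\Tr\hat{\Sig}\bm H)^2+2b\,\Tr(\hat{\Sig}\bm H\hat{\Sig}\bm H)}{(b+1)(b-2)} .
\]
The sum over an orthonormal basis of all symmetric matrices is
\[
\frac{(b+2)\Tr\hat{\Sig}^2+b(\Tr\hat{\Sig})^2}{(b+1)(b-2)}\ge\frac{(\Tr\hat{\Sig})^2}{b}.
\]
Since $\dim L\le t$ and $b\ge n/p-2$, the sum over a basis of $L$ is at most
\[
\frac{2n+2bt}{(b+1)(b-2)}\|\hat{\Sig}\|_\op^2\le C\|\hat{\Sig}\|_\op^2 .
\]
By Jensen's inequality, $\E(\Tr\hat{\Sig})^2\ge(\E\Tr\Sig)^2$ and $\E\|\hat{\Sig}\|_\op^2\le\E\|\Sig\|_\op^2\le C$. So the error given the $w_j$ is at least $n/b-C/n$. Finally, $\E[n/b]\ge n/\E b=\mathcal R(\nu(\{0\}))+O(1/n)$.
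\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:all}]
Given $\Sig$, the law of the data is invariant under each change of sign $\bm y_j\mapsto-\bm y_j$. By convexity, averaging $\bm\Xi$ over these changes does not increase its error. We may thus assume that $\bm\Xi$ is even in each $\bm y_j$. For fixed $\Sig$ and $\bm u_1,\dots,\bm u_t$, it is then a polynomial of degree at most $d$ in each $w_j$, and the loss has degree at most $2d$ in each $w_j$. The error is therefore the same under $\nu$ and $\nu^*$. Lemma~\ref{lem:bayes} for $\nu^*$ gives \eqref{eq:lower}.

We turn to $\bm\Xi_d$. Put $R=1-Q_d$ and $\lambda=\lambda_d$. For one observation let $\bm z=\sqrt n\sqrt{\Sig}\bm u$ and $\theta=\bm u^\top\Sig\bm u$. The corresponding summand of $\bm B$ is $\bm B_1=R(w\theta)\theta^{-1}\bm z\bm z^\top$. We have $\theta\to1$ in probability, and each moment of $\theta^{\pm1}$ is bounded for large $n$. For $k=1,2$, the function $\varphi_k(\theta)=\int R(w\theta)^kd\nu(w)$ is a polynomial, and $\varphi_k(1)=1-\lambda$ by Lemma~\ref{lem:radau}.

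For a unit vector $\bm v$ we have $\E[(\bm v^\top\bm z)^4|\Sig]\le3\|\Sig\|_\op^2$. By Cauchy--Schwarz,
\[
\big\|\E[\bm B|\Sig]-(1-\lambda)\Sig\big\|_\op^2\le3\|\Sig\|_\op^2\,\E\big[(\varphi_1(\theta)/\theta-\varphi_1(1))^2\,\big|\,\Sig\big],
\]
and the expectation of the right side tends to zero. Also $\tau(\bm B_1^2)=nR(w\theta)^2$, so
\[
\E\tau((\bm B-\E[\bm B|\Sig])^2)=\frac nt\,\E\varphi_2(\theta)+O(1/t)\to q(1-\lambda).
\]
Now $(q+p(1-\lambda))(\bm\Xi_d-\Sig)=q(\Id-\Sig)+p(\bm B-(1-\lambda)\Sig)$. Hence the error tends to
\[
\frac{q^2p+p^2q(1-\lambda)}{(q+p(1-\lambda))^2}=\mathcal R(\lambda).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:iff}
Suppose that $\nu$ has all moments and no atom at zero. The Bayes error tends to $pq/(p+q)$. If $\nu$ is determinate, the limiting error of $\bm\Xi_d$ decreases to this value as $d\to\infty$. If $\nu$ is indeterminate, then for large $n$ every polynomial estimator, whatever its degree, has error at least $pq/(p+q)+c$.
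\end{corollary}

\begin{proof}
The last computation also applies with $R\equiv1$ and $\lambda=0$. This is the familiar normalization of each observation by its norm, as in robust scatter estimation \cite{Tyler,HNW}. It attains the bound $\mathcal R(0)$ of Lemma~\ref{lem:bayes}. The rest follows from Theorem~\ref{th:all}, (M1) and (M2).
\end{proof}

\subsection{Polynomial shrinkage approximation}

Theorem~\ref{th:all} does not by itself control $\Delta_d$, since $\mathcal R^O$ need not equal the Bayes error. We first ask whether $\Delta_d$ tends to zero.

\begin{theorem}\label{th:stall}
Let $p,q>0$ and suppose that $\nu$ has all moments. If $\nu$ satisfies Carleman's condition, then $\Delta_d\to0$. If $\nu$ is indeterminate and its support contains a half-line, then $\inf_d\Delta_d>0$.
\end{theorem}

\begin{proof}
By \eqref{eq:mom}, Carleman's condition passes from $\nu$ to $\mu$. Facts (M3) and (M1) give the first claim.

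Suppose now that $\nu$ is indeterminate. Another law with the same moments gives the same values of $\E\tau(\bm E^k)$, hence a limiting spectrum with the same moments as $\mu$. This spectrum differs from $\mu$: by \eqref{eq:hyp} and \eqref{eq:param}, $g$ determines $h$, then $T$ on an open set, then $\nu$. So $\mu$ is indeterminate.

The support of $\mu$ contains a half-line. Indeed, let $I$ be an open interval of large reals with $\mu(I)=0$. On $I$, the functions $g$ and $h$ are analytic and real, and $h'<0$. Since $m(x)=x/q+O(1)$, the set $m(I)$ is an open interval inside the support of $\nu$. But $T(m)=q(zg-1)$ shows that $T$ continues analytically across $m(I)$ with real values. This forces $\nu(m(I))=0$, a contradiction.

Suppose that polynomials $P_d$ tend to $\psi$ in $L^2(\mu)$. By (M2), $P_d(y^2)$ converges locally uniformly to an entire function $F$ of exponential type zero. We have $F(\pm\sqrt x)=\psi(x)$ for $\mu$-almost every $x$. Since $\psi$ is bounded and the support of $\mu$ contains a half-line, $F$ is bounded on $\mathbb R$. By the Phragm\'en--Lindel\"of principle it is constant. This is impossible because $\psi$ is not constant.
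\end{proof}

\subsubsection{Rates of convergence}

For the laws $\nu_\beta$, the rate is governed by
\[
\omega_d=\sum_{k=1}^dk^{-1/\beta}\asymp
\begin{cases}d^{1-1/\beta}&\beta>1,\\ 1+\log d&\beta=1,\\ 1&\beta<1.\end{cases}
\]
Up to constant factors, this is the partial sum of Carleman's series.

\begin{theorem}\label{th:rate}
Let $\nu=\nu_\beta$ with $\beta>0$. There are $c,C>0$, depending on $p,q,\beta$, such that for all $d\ge1$
\begin{align*}
e^{-C\omega_d}&\le\Delta_d\le Ce^{-c\omega_d}&&\text{if }q<1,\\
c/\omega_d&\le\Delta_d\le C/\omega_d&&\text{if }q>1 .
\end{align*}
The lower bound $e^{-C\omega_d}$ also holds for $q=1$.
\end{theorem}

We use three lemmas, proved in the Appendix. Call $\nu$ \emph{regular} if it has a positive density $f$ on $(0,\infty)$ that extends analytically to a sector around $(0,\infty)$, where $|f(w)|\le C|w|^{-1/2}(1+|w|)^{-5/2-c}$. This covers every $\nu_\beta$, the lognormal laws, and the Student norms with more than four degrees of freedom.

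\begin{lemma}\label{lem:reg}
Let $\nu$ be regular.
\begin{itemize}
\item[(i)] For large $x$, $\mu$ has a density $f_\mu(x)\ge cx^{-2}\min_{|w-x/q|\le C}f(w)$.
\item[(ii)] If $q<1$, the support of $\mu$ is a half-line $I=[x_-,\infty)$. The oracle $\psi$ extends analytically to $\{z:\mathrm{dist}(z,I)<c(1+|z|)\}$, where $|\psi(z)-1-p|\le C/(1+|z|)$.
\item[(iii)] If $q>1$ and $\nu=\nu_\beta$, then $\mu(\{0\})=1-1/q$ and
\[
\psi(0)=\frac q{p+q}<\psi(0+)=\frac{q^2(1+p)}{(p+q)^2}.
\]
On $(0,\infty)$, $\mu$ has a density with $f_\mu(x)\le Cx^{-1/2}$, and $f_\mu(x)\ge cx^{-1/2}$ for $x\le1$. The function $\psi(y^2)-1-p$, $y\ne0$, extends to a Lipschitz function in the Sobolev space $H^1(\mathbb R)$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:growth}
Let $\nu=\nu_\beta$ and $R>0$. There is $C_R$ such that for all $d$, every polynomial of degree at most $d$ satisfies $\max_{|z|\le R}|P(z)|\le e^{C_R\omega_d}\|P\|_{L^2(\mu)}$.
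\end{lemma}

\begin{lemma}\label{lem:cos}
Let $\nu=\nu_\beta$ with $\beta\ge1$. There is $c_0>0$ such that for $0\le\eta\le c_0\omega_d$, the function $\cos(\eta\sqrt x)$ is within $Ce^{-c\omega_d}$ in $L^2(\mu)$ of a polynomial of degree at most $d$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
Let $P$ be the projection of $\psi$ on the polynomials of degree at most $d$, so that $\|P\|_{L^2(\mu)}\le\sigma_+$. Steps 1 to 3 prove $\Delta_d\geq e^{-C\omega_d}$ for every $q>0$.

\emph{Step 1: an approximate linear relation.} Define the polynomial
\[
\tilde P(z)=\int\frac{P(x)-P(z)}{z-x}\,d\mu(x).
\]
On each disc $|z|\le R$, both $P$ and $\tilde P$ are bounded by $e^{C_R\omega_d}$. For $\tilde P$, use Lemma~\ref{lem:growth} and Cauchy's estimate on $P'$ when $x\le R+1$, and bound the integrand by $|P(x)|+|P(z)|$ otherwise. Moreover,
\begin{equation}\label{eq:line}
\big|h(z)-P(z)g(z)-\tilde P(z)\big|=\Big|\int\frac{\psi(x)-P(x)}{z-x}\,d\mu(x)\Big|\le\sqrt{\Delta_d}\qquad(\im z\ge1).
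\end{equation}

\emph{Step 2: three branches over one point.} The function $\mathsf T(\zeta)=T(e^\zeta)$ is analytic for $0<\im\zeta<2\pi$ and continuous up to the boundary. By the Plemelj formula,
\begin{equation}\label{eq:jump}
\mathsf T(\zeta+2\pi i)-\mathsf T(\zeta)=2\pi i\,c_\beta\,e^{\zeta/2}\exp(-b_\beta e^{\beta\zeta/2})
\end{equation}
for real $\zeta$. The right side is entire, so \eqref{eq:jump} extends $\mathsf T$ to an entire function. Put
\[
\mathsf h=\frac{e^{-\zeta}}q,\qquad \mathsf g=\mathsf h\,(1-p\mathsf T/q),\qquad \mathsf Z=qe^\zeta\,\frac{q+\mathsf T}{q-p\mathsf T}.
\]
By \eqref{eq:param}, these equal $h(z)$, $g(z)$ and $z$ at $\zeta=\log m(z)$. By continuation, they satisfy \eqref{eq:hyp} outside the poles of $\mathsf Z$.

We claim that there are $\zeta_1,\zeta_2,\zeta_3$ with distinct exponentials and with $\mathsf Z(\zeta_i)=z_0$ for one finite $z_0\ne0$. The integers $l$ for which $2\pi il$ is a period of $\mathsf Z$ form a group $k\mathbb Z$. If $k=0$, we view $\mathsf Z$ as a meromorphic function on $\mathbb C$. It is not rational, because $\mathsf Z\sim qe^\zeta$ as $\zeta\to+\infty+i\pi$. If $k\geq1$, we view it as a meromorphic function of $e^{\zeta/k}\in\mathbb C\setminus\{0\}$. It is not rational in this variable either. Otherwise $\mathsf T$ and the right side of \eqref{eq:jump} would be rational too, whereas the latter is nonzero and decays faster than any power.

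In both cases, Picard's great theorem shows that all but at most two values have infinitely many preimages modulo $2\pi ik$. For each $l\notin k\mathbb Z$, the equation $\mathsf Z(\zeta+2\pi il)=\mathsf Z(\zeta)$ has at most countably many solutions. Choose a nonexceptional $z_0\neq0,\infty$ that is not the image of any such solution. Preimages of $z_0$ that are distinct modulo $2\pi ik$ are then distinct modulo $2\pi i$. This proves the claim.

The three points $(\mathsf g(\zeta_i),\mathsf h(\zeta_i))$ are distinct and lie on the nondegenerate hyperbola \eqref{eq:hyp} with $z=z_0$. They are therefore not collinear. So there are numbers $a_i$, independent of $d$, with
\begin{equation}\label{eq:ai}
\sum_ia_i=0,\qquad\sum_ia_i\mathsf g(\zeta_i)=0,\qquad\sum_ia_i\mathsf h(\zeta_i)=1 .
\end{equation}

\emph{Step 3: propagation of smallness.} Let $\Phi=\mathsf h-P(\mathsf Z)\mathsf g-\tilde P(\mathsf Z)$. By \eqref{eq:ai}, $\sum_ia_i\Phi(\zeta_i)=1$. Fix a closed disc $B$ in the open set $\{\log m(z):\im z>1\}$. Fix also a bounded connected open set $U$ that contains $B$ and the $\zeta_i$, and whose closure avoids the poles of $\mathsf Z$. By Step 1, $|\Phi|\le\sqrt{\Delta_d}$ on $B$ and $|\Phi|\le e^{C\omega_d}$ on $U$. The two-constants theorem gives $\alpha\in(0,1]$, depending only on $B$, $U$ and the $\zeta_i$, such that
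\[
|\Phi(\zeta_i)|\le\big(\sup\nolimits_B|\Phi|\big)^\alpha\big(\sup\nolimits_U|\Phi|\big)^{1-\alpha}.
\]
Hence $1\le C\Delta_d^{\alpha/2}e^{C\omega_d}$. As $\omega_d\ge1$, this gives $\Delta_d\ge e^{-C\omega_d}$.

\emph{Step 4: the lower bound for $q>1$.} Let $G(y)=P(y^2)-\psi(0+)$ and $A>0$. Then
\begin{equation}\label{eq:sinc}
\Big|G(0)-\int_{-1}^1G(y)\,e^{-Ay^2}\,\frac{\sin 2Ay}{\pi y}\,dy\Big|\le e^{-A}\max_{|y|=1}|G(y)| .
\end{equation}
To see this, move the path to the lower unit semicircle and split the sine into two exponentials. Moving the term with $e^{2iAy}$ to the upper semicircle produces the residue $G(0)$. On the respective semicircles, $|e^{-Ay^2\pm2iAy}|=e^{-A(1-2|\im y|^2+2|\im y|)}\le e^{-A}$.

Let $j_0=\psi(0+)-\psi(0)>0$. The atom of $\mu$ gives $|G(0)|\ge j_0-C\sqrt{\Delta_d}$. By Lemma~\ref{lem:reg}(iii), $G(y)=(P-\psi)(y^2)+O(|y|)$ for real $y\neq0$, and the first term has squared norm at most $C\Delta_d$ in $L^2([-1,1])$. Insert this in \eqref{eq:sinc}, and use Cauchy--Schwarz and Lemma~\ref{lem:growth}. For $A\ge1$ we get
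\[
j_0\le C\sqrt{A\Delta_d}+CA^{-1/2}+e^{C\omega_d-A}.
\]
If $A$ is a large constant multiple of $\omega_d$, the last two terms sum to at most $j_0/2$. Hence $\Delta_d\ge c/\omega_d$.

\emph{Step 5: the upper bounds.} They are trivial for $\beta<1$, so let $\beta\ge1$ and $A=c_0\omega_d$. We truncate a Fourier integral, in the spirit of \cite{KW}.

If $q<1$, Lemma~\ref{lem:reg}(ii) shows that $F(y)=\psi(x_-+y^2)-1-p$ is even, analytic in a horizontal strip, and $O((1+|y|)^{-2})$ there. Hence $F(y)=\int_0^\infty\hat F(\eta)\cos(\eta y)\,d\eta$ with $|\hat F(\eta)|\le Ce^{-c\eta}$. The frequencies above $A$ contribute $O(e^{-cA})$ uniformly. The others are handled by Lemma~\ref{lem:cos}, whose proof uses only moment bounds and so applies with $x-x_-$ in place of $x$.

If $q>1$, let $F\in H^1(\mathbb R)$ be the function in Lemma~\ref{lem:reg}(iii). Its cosine transform $\hat F$ is integrable. Put
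\[
F_A(y)=\int_0^A\big(\hat F(\eta)+a/A\big)\cos(\eta y)\,d\eta ,
\]
where $a=O(1)$ is chosen so that $F_A(0)=\psi(0)-1-p$. By Plancherel's theorem, $\int(F-F_A)^2dy\le CA^{-2}+CA^{-1}$. The function $1+p+F_A(\sqrt x)$ equals $\psi$ at the atom, and $f_\mu(x)\le Cx^{-1/2}$. So its squared distance to $\psi$ in $L^2(\mu)$ is at most $C/\omega_d$. By Lemma~\ref{lem:cos}, it is within $Ce^{-c\omega_d}$ of a polynomial of degree at most $d$.
\end{proof}

\subsection{Rational shrinkage approximation}

For regular laws and $q<1$, the rational functions suggested in \cite{LCB} escape the obstruction.

\begin{proposition}\label{prop:rat}
Let $\nu$ be regular and $q<1$. For every $d$ there is a real rational function $r_d$ of degree at most $d$, bounded on $\mathbb R$, such that the limiting error of $r_d(\bm E)$ is at most $\mathcal R^O+Ce^{-c\sqrt d}$.
\end{proposition}

\begin{proof}
We use geometrically spaced poles, an idea that goes back to Newman \cite{Newman}; see also \cite{GT}. Let $\Gamma$ be the boundary of a thin wedge around $I$, with vertex slightly to the left of $x_-$, inside the domain of Lemma~\ref{lem:reg}(ii). On $\Gamma$ we have $\mathrm{dist}(z,I)\ge c(1+|z|)$, and for $x\in I$
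\[
\psi(x)-1-p=\frac1{2\pi i}\int_\Gamma\frac{\psi(z)-1-p}{z-x}\,dz .
\]
The integrand is $O((1+|z|)^{-2})$ uniformly in $x$, so the part $|z|>2^k$ contributes $O(2^{-k})$. Cut the rest, symmetrically about the real axis, into $O(k)$ segments, each shorter than its distance to $I$. On a segment with midpoint $z_j\notin\mathbb R$, keep $k$ terms of
\[
\frac1{z-x}=\sum_{l\ge0}\frac{(z_j-z)^l}{(z_j-x)^{l+1}} .
\]
The relative error is at most $2^{-k}$. We obtain a real rational function of degree $O(k^2)$, bounded on $\mathbb R$ and within $C2^{-k}$ of $\psi$ on $I$. Eq.~\eqref{eq:excess} concludes the proof.
\end{proof}

\section{Applications to particular noise norms}\label{sec:app}

Table~\ref{tab} collects the results of this section. By Theorem~\ref{th:all}, the column $\lambda_d$ gives the order of the excess of the best polynomial estimator over the Bayes error.

\begin{table}[h]
\centering
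\begin{tabular}{lccc}
\toprule
Norm & $\lambda_d$ & $\Delta_d$ for $q<1$ & $\Delta_d$ for $q>1$\\
\midrule
Gaussian & $\Theta(d^{-1/2})$ & $e^{-\Theta(\sqrt d)}$ & $\Theta(d^{-1/2})$\\
Laplace & $\Theta(1/\log d)$ & $d^{-\Theta(1)}$ & $\Theta(1/\log d)$\\
Lognormal, or $\nu_\beta$ with $\beta<1$ & $\Theta(1)$ & $\Theta(1)$ & $\Theta(1)$\\
Student, $\delta>4$ degrees of freedom & positive, only $d<\delta/4$ & $\Theta(1)$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\caption{Behaviour of the polynomial hierarchy as $d\to\infty$.}\label{tab}
\end{table}

To compute $\lambda_d$, write $Q_d=\sum_ja_jw^j$ with $a_0=1$, and put $\Lambda(k)=\sum_ja_jM_{j+k}/M_k$. By Lemma~\ref{lem:radau}, $\Lambda(1)=\dots=\Lambda(d)=0$ and $\Lambda(0)=\lambda_d$.

\subsection{Gaussian, Student and Laplace norms}

\subsubsection*{Gaussian norm}
Here $M_{j+k}/M_k=\prod_{i\le j}(2k+2i-1)$. So $\Lambda$ is a polynomial of degree at most $d$ with $\Lambda(-1/2)=1$, and
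\[
\lambda_d=\prod_{i=1}^d\frac{2i}{2i+1}\sim\frac12\sqrt{\frac\pi d}.
\]

\subsubsection*{Student norm}
With $\delta>4$ degrees of freedom, $M_{2d}$ is finite exactly when $4d<\delta$, and
\[
\frac{M_{j+k}}{M_k}=\prod_{i\le j}\frac{(\delta-2)(2k+2i-1)}{\delta-2k-2i}.
\]
The same argument, applied to the polynomial $\Lambda(k)\prod_{i\le d}(\delta-2k-2i)$, gives
\[
\lambda_d=\prod_{i=1}^d\frac{2i\,(\delta+1-2i)}{(2i+1)(\delta-2i)}\qquad(4d<\delta).
\]
Let $d_*$ be the largest such $d$. A square-integrable polynomial in $w_1,\dots,w_t$ has degree at most $d_*$ in each variable. So the proof of Theorem~\ref{th:all} gives the lower bound $\mathcal R(\lambda_{d_*})-C/n$ for polynomial estimators of every degree.

By Lemma~\ref{lem:reg}(i), the polynomials in $L^2(\mu)$ form a finite-dimensional space. It does not contain $\psi$, which is bounded and not constant on an unbounded support. Hence $\inf_d\Delta_d>0$.

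\subsubsection*{Laplace norm}
Since $\lambda_d$ is invariant under scaling, we may take $w=s^2$ where $s$ has density $\frac\pi4e^{-\pi|s|/2}$. The ratio of this density to $1/(2\cosh(\pi s/2))$ lies in $[\pi/4,\pi/2]$. The orthonormal polynomials of the latter are Meixner--Pollaczek polynomials, with generating function $(1+r^2)^{-1/2}e^{s\arctan r}$. Their squares at $s=0$, up to degree $2d$, sum to $S_d=\sum_{k=0}^d16^{-k}\binom{2k}k^2$. Therefore
\[
\frac\pi{4S_d}\le\lambda_d\le\frac\pi{2S_d},\qquad S_d\sim\frac{\log d}\pi,\qquad S_d\le1+\frac{1+\log d}\pi .
\]
The logarithmic order is classical \cite{FGR}. In statistical terms, a polynomial estimator needs $d>10^8$ to match the error obtained with $0.9\,t$ multivariate Gaussian observations. For the Gaussian norm, $d=80$ is enough.

\subsection{Lognormal norm}

Here $M_k=\gamma^{k(k-1)/2}$ and $M_{j+k}/M_k=M_j\gamma^{jk}$. So $\Lambda$ is a polynomial in $\gamma^k$ with constant term $1$, and
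\[
\lambda_d=\prod_{i=1}^d(1-\gamma^{-i}).
\]
Take $p=0.3$, $q=0.4$ and $\gamma=6$, values that appear in Figure 1 of \cite{LCB}. In the limit, linear shrinkage has error about $0.267$, and no polynomial estimator of any degree goes below $0.261$. The Bayes error is about $0.171$.

A small lognormal component is enough to make the separation as large as possible. Recall that the identity matrix has limiting error $p$.

\begin{proposition}\label{prop:extreme}
Let $p,q,\varepsilon>0$, and let $t_{\rm out}\to\infty$ with $t_{\rm out}/t\to0$. There is a law $\nu$ with all moments and no atom at zero such that, for large $n$, every polynomial estimator has error at least $p-\varepsilon$, while the holdout has error at most $pq/(p+q)+\varepsilon$.
\end{proposition}

\begin{proof}
Let $\pi$ be the lognormal law with mean $1$ and second moment $\eta^{-3}$, and put $\nu=(1-\eta)\delta_1+\eta\pi$ with $\eta$ small. In $L^2(\pi)$, the normalized monomials have Gram matrix $(\eta^{3(j-k)^2/2})_{j,k}$, which is at least half the identity. By Cauchy--Schwarz, every polynomial $Q$ satisfies
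\[
|Q(1)-Q(0)|^2\le2\|Q\|_{L^2(\pi)}^2\sum_{j\ge1}\eta^{3j(2j-1)}\le4\eta^2\int Q^2d\nu .
\]
Since $\lambda_d\le1$, we get $Q_d(1)\ge1-2\eta$. Hence $\lambda_d\ge(1-\eta)(1-2\eta)^2$ for all $d$. As $\mathcal R(1)=p$, Theorem~\ref{th:all} gives the first claim.

Replacing every $w_j$ by $1$ changes $\bm E$ by a matrix of rank at most $(\eta+o(1))t$. Comparing resolvents, we see that as $\eta\to0$ the measures $\mu$ and $\psi\,d\mu$ converge weakly to those of $\nu=\delta_1$. For $\nu=\delta_1$ the limiting spectrum is compact, and the shrinkage $(q+px)/(p+q)$ has limiting error $pq/(p+q)$. Apply \eqref{eq:excess} to a bounded continuous function that agrees with this shrinkage on that spectrum. This gives $\limsup_{\eta\to0}\mathcal R^O\le pq/(p+q)$, and Remark~\ref{rem:holdout} gives the second claim.
\end{proof}

\section{Conclusion}

In the inverse Wishart model, the gain from raising the degree is set by the moment problem of the noise norm. The factor $1/\gamma$ in the linear shrinkage of \cite{LCB} is the first term of the sequence $1-\lambda_d$, the fraction of the sample that a polynomial of order $d$ can use. The three norms simulated there fall into three different regimes. When $q<1$, the gap to the limiting oracle decays root-exponentially for the Gaussian norm, only as a power of $d$ for the Laplace norm, and not to zero for the Student norm. Rational functions achieve at least a root-exponential rate for all three. When $q>1$, a jump of the oracle at zero makes the Gaussian and Laplace rates much slower.

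We have not identified the constants in the exponents for $q<1$, nor the rate at $q=1$. Our upper bounds on $\Delta_d$ refer to the limiting oracle $\psi$; for the bias of the approximate holdout formula we have proved only lower bounds. Other population ensembles remain to be treated.

\section{Appendix}

\subsection{Regularity of the oracle: proof of Lemma~\ref{lem:reg}}

\emph{Continuation of $T$.} Fix a small $\alpha>0$ such that the bound on $f$ holds for $|\arg w|\le4\alpha$. Moving the integral that defines $T$ to the ray $\arg w=-4\alpha$ continues $T$, and hence $Z$, from $\mathbb C^+$ to the sector $S=\{-3\alpha\le\arg m\le\pi\}$. For $m\in S$ and $w$ on the ray, $|m-w|\ge c(|m|+|w|)$. So $T(m)=O(1/|m|)$ and $Z(m)=qm+O(1)$ as $m\to\infty$ in $S$. For $x>0$ we have $\im T(x)=-\pi xf(x)\neq0$. Thus $\rho$ has the positive continuous density
\[
f_\rho(x)=\frac{(1+p)x^2f(x)}{|1-pT(x)/q|^2}.
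\]

\emph{The bulk.} We adapt Biane's analysis \cite{Biane} of maps of the form \eqref{eq:rho}. The set
\[
D=\Big\{m:\ \im m\ge0,\ \int|m-x|^{-2}d\rho(x)\le q\Big\}
\]
is closed by Fatou's lemma, and it does not meet $(0,\infty)$. For $m,m'\in D$,
\[
Z(m)-Z(m')=(m-m')\Big(q-\int\frac{d\rho(x)}{(m-x)(m'-x)}\Big).
\]
By Cauchy--Schwarz the integral has modulus at most $q$, with strict inequality unless $m=m'$ is real. So $Z$ is continuous and injective on $D$, and $Z'\ne0$ on $D\cap\mathbb C^+$. The function $m(z)$ is bounded on bounded sets, takes values in $D$, and satisfies $Z(m(z))=z$. It therefore extends continuously to $\mathbb R$.

On $(-\infty,0)$ we have $Z''<0$ by \eqref{eq:rho}. Since $T(0-)=-1$, we also have $Z(0-)=0$ and $Z'(0-)=\kappa_0:=q(q-1)/(p+q)$. Put $x_-=\sup_{m<0}Z(m)$. For $x>x_-$, the point $m(x)\in D$ cannot be real. So $Z'(m(x))\ne0$, and $m$ and $h$ continue analytically across $x$. By \eqref{eq:hyp}, $g=(1+p)h/(1+pzh)$. Taking imaginary parts, we find for $x>x_-$
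\begin{equation}\label{eq:psi}
\psi(x)f_\mu(x)=\frac{\im m(x)}{\pi q|m(x)|^2}>0,\qquad \psi(x)=\frac{|1+pxh(x)|^2}{1+p}.
\end{equation}
Thus $\psi$ continues analytically as $(1+pzh(z))(1+pz\overline{h(\bar z)})/(1+p)$.

\emph{Infinity.} Let $z$ be large with $|\arg z|\le2\alpha$. By Rouch\'e's theorem, $Z(m)=z$ has exactly one solution in a disc of large fixed radius around $z/q$. This solution is analytic in $z$, and by Lemma~\ref{lem:param} it equals $m(z)$ when $\im z>0$. Hence $zh(z)=1+O(1/|z|)$ and $\psi(z)=1+p+O(1/|z|)$ in this sector.

For large real $x$, write $m(x)=u+iv$ with $u=x/q+O(1)$ and $0<v=O(1)$. Restricting the integral that defines $D$ to $[u-v,u+v]$ gives $qv\ge\min_{[u-v,u+v]}f_\rho$. Since $f_\rho\ge f$ far out, \eqref{eq:psi} proves (i).

\emph{The edge for $q<1$.} Now $\kappa_0<0$, so $x_-=Z(m_*)$ at a nondegenerate maximum $m_*<0$. The interval $(-\infty,m_*]$ lies in $D$, because $Z'\ge0$ there, and $Z$ maps it onto $(-\infty,x_-]$. By injectivity, $h$ has finite real boundary values on $(-\infty,x_-]$, so $\mu$ has no mass there. Near $x_-$ we have $m(z)=M(\sqrt{z-x_-})$, where $M$ is analytic near $0$ and real on the imaginary axis. Thus $\overline{M(y)}=M(-y)$ for real $y$. By \eqref{eq:psi}, $\psi(x_-+y^2)$ is an even analytic function of $y$ near $0$. So $\psi$ is analytic at $x_-$. Together with the bulk and the sector at infinity, this proves (ii).

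\emph{The origin for $q>1$ and $\nu=\nu_\beta$.} Now $\kappa_0>0$, so $x_-=0$, $0\in D$ and $m(0)=0$. We have $T(m)=-1+m\int f(w)(m-w)^{-1}dw$ along the rotated ray. Rescaling $w$ by $|m|$ and using dominated convergence gives
\[
T(m)=-1-i\pi c_\beta\sqrt m\,(1+o(1))\qquad(m\to0,\ m\in S).
\]
Hence $Z(m)/m=\kappa_0-ic_1\sqrt m\,(1+o(1))$ with $c_1>0$. Rouch\'e's theorem on the discs $|m-z/\kappa_0|<c|z|$ continues $m(z)$ to small $z$ with $|\arg z|\le2\alpha$. There and in $\mathbb C^+$, for some $c_2>0$,
\[
zh(z)=\frac{Z(m)}{qm}=\frac{q-1}{p+q}-ic_2\sqrt z\,(1+o(1))\qquad(z\to0).
\]
The atom of $\psi\,d\mu$ at zero is $\lim zh=(q-1)/(p+q)$. That of $\mu$ is $\lim zg=1-1/q$. Their ratio is $\psi(0)$. Eq.~\eqref{eq:psi} gives the stated value of $\psi(0+)$, and $f_\mu(x)\asymp x^{-1/2}$ near zero. It also gives $f_\mu(x)=O(x^{-2})$ at infinity, and $\psi(z)=\psi(0+)+O(|z|^{1/2})$ in the small sector. By Cauchy's estimates, the derivative of $\psi(y^2)$ is bounded near $0$ and is $O(|y|^{-3})$ at infinity. This proves (iii).\qed

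\subsection{Growth of polynomials: proof of Lemma~\ref{lem:growth}}

This is a quantitative form of Krein's logarithmic integral argument \cite{Akh}. By Lemma~\ref{lem:reg}(i), $f_\mu(x)\ge\exp(-Cx^{\beta/2})$ for $x\ge x_0$. Let $\|P\|_{L^2(\mu)}=1$ and $Q(y)=P(x_0+y^2)$. Then
\[
\int_{\mathbb R}|Q|^2W\,dy\le1,\qquad W(y)=|y|\,e^{-C(1+|y|^\beta)} .
\]
Put $L=d^{1/\beta}$. For $|y|\le L$ we use $2\log^+|Q|\le|Q|^2W+\log^+(1/W)$. On $[L,2L]$ we have $W\ge e^{-Cd}$, and expansion in Legendre polynomials gives
\[
\max_{[L,2L]}|Q|^2\le\frac{(2d+1)^2}L\int_L^{2L}|Q|^2dy\le e^{Cd}.
\]
Chebyshev's growth inequality then gives $|Q(y)|\le e^{Cd}(4|y|/L)^{2d}$ for real $|y|\ge L$. Therefore
\[
\int_{\mathbb R}\frac{\log^+|Q(y)|}{1+y^2}\,dy\le C\Big(1+\int_1^Ly^{\beta-2}dy+\frac dL\Big)\le C\omega_d .
\]
In each half-plane, $\log^+|Q|$ is at most its Poisson integral. The Poisson kernel at a boundary point $y$, integrated in area over a fixed disc, is $O(1/(1+y^2))$. So the area integral of $\log^+|Q|$ over any fixed disc is $O(\omega_d)$. By subharmonicity, the same bound holds pointwise on the disc of half the radius.\qed

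\subsection{Approximation of cosines: proof of Lemma~\ref{lem:cos}}

Estimates of this type are known; see \cite{KW}. We give a short proof. Let $Y=\sqrt x$. By \eqref{eq:mom}, $\|Y^k\|_{L^2(\mu)}\le(Ck^{1/\beta})^k$ for $k\geq1$.

Let $\beta>1$ and $k=2d+2$. The Taylor polynomial of $\cos(\eta Y)$ of degree $2d$ in $Y$ has degree $d$ in $x$. Its error is at most
\[
\eta^k\|Y^k\|_{L^2(\mu)}/k!\le(C\eta k^{1/\beta-1})^k\le2^{-k}
\]
when $\eta\le c_0\omega_d$ and $c_0$ is small. This suffices since $\omega_d\le d$.

Let $\beta=1$, and choose $b>0$ with $e^{\pi bY/4}\in L^2(\mu)$. On the unit disc, the function $r\mapsto\cos(bY\operatorname{artanh}r)$ is analytic and bounded by $e^{\pi bY/4}$. Its $k$-th Taylor coefficient obeys the same bound and is an even polynomial in $Y$ of degree at most $k$. Truncating at order $2d$ and taking $r=\tanh(\eta/b)$ leaves an error at most $Cr^{2d}/(1-r)$. If $\eta\le b\omega_d/4\le b(1+\log d)/4$, then $1-r\ge e^{-2\eta/b}\ge(ed)^{-1/2}$. The error is therefore at most $Ce^{-c\sqrt d}\le Ce^{-c'\omega_d}$.\qed

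\end{document}
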